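# Oracle-Efficient Treatment Effect Estimation Without Support Recovery: A Sharp Threshold in the Number of Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the outcomes of $q$ treatments depend on an unknown common set $S$ of $k$ out of $p$ covariates. Adjusting for $S$ alone removes confounding and avoids the variance caused by covariates that only predict treatment. Known guarantees of this oracle performance need coefficients large enough for $S$ to be recovered. We determine when that assumption can be dropped. Take linear outcomes, subgaussian covariates, large $k$ and $p$, and $n\gg k\log p$ samples per cohort. Some estimator matches the oracle's total squared error, including its constant and uniformly over all coefficients, if and only if $q\gg k+k^2\log^2p/n$. Our estimator also gives intervals with nominal average coverage and the oracle's mean squared length. We further show that the minimax total squared error has order $q/n+(k\log p/n)^2$. The square-root sparsity barrier therefore applies to the pooled sample size, rather than to the size of a cohort.

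## 1 Introduction

Suppose that we want the effects of a treatment $T\in\{1,\dots,q\}$ on an outcome $Y$, and that we have observational data with an admissible but high-dimensional covariate vector $X$. Only a small set $S$ of covariates affects $Y$. Many others may affect $T$, and adjusting for those adds variance without removing bias. The natural benchmark is an oracle that adjusts for $S$ alone.

Greenewald, Katz-Rogozhnikov and Shanmugam (2021) reach this benchmark by recovering $S$ jointly from all cohorts. They need $n\gtrsim kq\log p$ samples per cohort. They also need a *beta-min* condition: every relevant covariate has coefficient norm at least of order $\sqrt{q\log p/n}$. This excludes weak confounders, the very ones that selection tends to miss.

We ask whether oracle performance is possible when weak confounders are allowed. The answer depends on the number of treatments.

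**Contributions:** We require the covariates to be well conditioned only on sets of size $s$. Greenewald et al. treat the case $s=p$. Put
$$\bar s=\min\{s,\ n/\log p\},\qquad H=\frac{k^2\log p}{\bar s}.$$
With no beta-min condition and no model for the treatment, we prove the following.

- The oracle can be matched uniformly if and only if $q\gg k+H$ (Theorem 1). The term $k$ carries no logarithm.
- The minimax total squared error has order $(q+H)/n$ (Theorem 2). The cost of not knowing $S$ is paid once for all treatments.
- A polynomial-time method matches the oracle when $q\gg k^2\log p$ (Theorem 3).

The estimators in Theorems 1 and 2 use exhaustive search. The main new tool is Lemma 3: the roughly $p^k$ possible adjustment sets produce only $e^{O(k)}$ different weightings of the data, at any fixed accuracy.

**Prior Work:** Leeb and Pötscher (2008) show that oracle properties derived from consistent selection are not uniform. Moosavi et al. (2023) discuss the resulting conflict between uniform validity and low variance in causal inference. Theorem 1 identifies when that conflict disappears.

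Uniformly valid methods include double selection (Belloni et al., 2014), group Lasso adjustment for multivalued treatments (Farrell, 2015), residual balancing (Athey et al., 2018) and double calibration (Liu et al., 2023). They need a nuisance function of sparsity $o(\sqrt n/\log p)$, and they do not guarantee the variance of adjustment for $S$. For one functional under an unknown design, Cai and Guo (2017) show that the term $k\log p/n$ is unavoidable. Our lower bound of order $H$ adapts their argument. Xie and Huang (2026) study general loadings, and Kramer et al. (2026) study high-dimensional treatments.

Joint sparsity is known to help coefficient estimation (Lounici et al., 2011) and debiased inference (Mitra and Zhang, 2016; Bellec and Romon, 2021). In our setting the usual debiasing bound, imbalance times coefficient error, is at least of order $k/n$ per treatment. It therefore still requires $k\ll\sqrt n$. The closest precedent for Theorem 2 is Collier and Dalalyan (2017), who estimate the sum of a sparse family of Gaussian mean vectors by subset search. Their model has no design matrix, and they study rates rather than efficiency constants.

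Our stability rule is a comparison of the Goldenshluger–Lepski (2011) type. Loh and Vansteelandt (2021) also select confounders by stability. Lemma 3 borrows the fingerprint idea of Kleitman and Winston (1982). The analysis of swaps in Theorem 3 builds on Shalev-Shwartz et al. (2010) and Das and Kempe (2011).

**Notation:** For $m\in\mathbb R^{p\times q}$, $m_t$ is column $t$. Its restriction to the rows $R$ is $m_{t,R}$, and $m_R$ is the corresponding submatrix of $m$. The norm $\|\cdot\|$ is Euclidean or Frobenius. $\mathcal R_j$ is the family of subsets of $\{1,\dots,p\}$ that contain $1$ and have at most $j$ elements. Constants $c,C$ depend only on the constant $K$ below. Statements with $o_P$ and $O_P$ are uniform over the model class.

## 2 Treatment Effects and Sparse Admissible Sets

We observe $n$ independent samples from each of $q$ equally likely cohorts, where $2\le q\le p$. The first covariate is the constant $1$. As in Greenewald et al., $X$ is admissible and $\mu=\mathbb EX$ is specified.

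**Assumption 1 (Linearity).** Given $T=t$, we have $Y=\theta_t^\top X+\epsilon$. The noise is independent of $X$ and centered, with $\|\epsilon\|_{\psi_2}\le\sigma$ and unknown variance $\sigma_t^2\ge\sigma^2/K^2$. The set $S$, consisting of $1$ and the nonzero rows of $\theta$, has at most $k$ elements, where $k\ge2$.

**Assumption 2 (Subgaussianity of order $s\le p$).** For every $t$ and every unit vector $v$ with at most $s$ nonzero entries, given $T=t$,
$$\|v^\top X\|_{\psi_2}\le K,\qquad \mathbb E(v^\top X)^2\ge K^{-2}.$$

When $s<p$, the full vector $X$ may separate the cohorts almost perfectly. This matters because overlap in all covariates is restrictive in high dimensions (D'Amour et al., 2021).

Let $\mathcal P$ be the class of distributions satisfying both assumptions. Estimators may use $k,s,K,\sigma$. Our targets are
$$\tau_t=\mathbb E[Y\mid \mathrm{do}(T=t)]=\mu^\top\theta_t .$$
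The average treatment effect (ATE) between $t$ and $t'$ is $\tau_t-\tau_{t'}$.

## 3 Oracle Effect Estimation

Let $X_t$ and $y_t$ be the design matrix and outcome vector of cohort $t$. Write
$$A_t=X_t/\sqrt n,\qquad G_t=A_t^\top A_t,\qquad \beta_t=\sqrt n\,\theta_t,\qquad \psi=\sqrt n\,\tau .$$
Thus $y_t=A_t\beta_t+\epsilon_t$.

**Lemma 1 (Design).** There are constants $c\le1/2$ and $\kappa\ge2$ for which the following holds with $d_0=\lfloor c\bar s\rfloor$. With probability at least $1-C/p$, for all $t$ and all $|R|\le2d_0$, the eigenvalues of $G_{t,RR}$ lie in $[1/\kappa,\kappa]$ and $\|\mu_R\|\le\kappa$. On the same event, all design entries are at most $C\sqrt{\log(np)}$ in magnitude.

*Proof.* Apply the subgaussian second-moment bound (Vershynin, 2010, Remark 5.40) with a union bound over $t$ and $R$. The bound on $\mu_R$ holds because $\mu$ averages the cohort means. The last claim is a union bound over entries. ∎

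Call $m\in\mathbb R^{p\times q}$ a *loading*. Let $\hat\beta_t(R)$ be the least squares coefficient vector using the covariates $R$. Then $m_t^\top\hat\beta_t(R)=\langle w^m_t(R),y_t\rangle$. The weights and the *imbalance* they leave are
$$w_t^m(R)=A_{t,R}G_{t,RR}^{-1}m_{t,R},\qquad z_t^m(R)=m_t-A_t^\top w_t^m(R).$$
We omit the superscript when every column of $m$ equals $\mu$.

Let $J\subset R$. Then $w^m_t(J)$ is the projection of $w_t^m(R)$ onto the span of $A_{t,J}$. Their difference lies in the span of $A_{t,R}$, and its inner products with those columns are $z^m_{t,R}(J)$. Hence, on the event of Lemma 1,
$$\kappa^{-1}\|z^m_{t,R}(J)\|^2\le\|w^m_t(R)-w^m_t(J)\|^2=\|w^m_t(R)\|^2-\|w^m_t(J)\|^2\le\kappa\|z^m_{t,R}(J)\|^2. \tag{1}$$

Call $m$ *bounded* if $\|m_{t,R}\|\le C$ for all $t$ and all $|R|\le d_0$. In that case, for $|J|\le d_0$, we have $\|w^m_t(J)\|\le C$, and $z^m(J)$ is also bounded.

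Adjustment for $R$ has total normalized variance
$$V(R)=\sum_t\sigma_t^2\|w_t(R)\|^2,$$
which increases with $R$ by (1). The oracle estimator is $\hat\tau^{\rm or}_t=\langle w_t(S),y_t\rangle/\sqrt n$. Its risk given the design is $V(S)/n$. This has order $\sigma^2q/n$, because the intercept forces $\|w_t(R)\|\ge1$ whenever $1\in R$.

**Definition 1.** An estimator *matches the oracle* if, for every $\eta>0$,
$$\sup_{P\in\mathcal P}P\left(\|\hat\tau-\tau\|^2>\|\hat\tau^{\rm or}-\tau\|^2+\eta\sigma^2q/n\right)\to0 .$$

## 4 Jointly Sparse Effect Estimation

We first build a nearly unbiased anchor. We then compare it with a short list of estimators that deliberately leave some covariates unbalanced.

**Stable adjustment.** For a loading $m$, put $F(R)=(m_t^\top\hat\beta_t(R))_{t\le q}$ and define
$$\mathrm{Stab}(m)=F(\hat R),\qquad \hat R\in\arg\min_{R\in\mathcal R_k}\ \max_{R'\in\mathcal R_k}\|F(R\cup R')-F(R)\|.$$

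**Anchor.** Let $U_t$ maximize $\|w_t(U)\|^2-2\kappa^3|U|/d_0$ over $U\in\mathcal R_{d_0}$. Set $\gamma_t=w_t(U_t)$ and $m^0_t=z_t(U_t)$, and define
$$\tilde\psi_t=\langle\gamma_t,y_t\rangle+\mathrm{Stab}(m^0)_t,\qquad \tilde\tau=\tilde\psi/\sqrt n .$$

**Fingerprints.** Fix a bounded loading $m$, a vector $u\in\mathbb R^q$ with $\|u\|\le1$, and an integer $d\in[2k,d_0]$. Let $D(J)$ consist of the $d$ rows $i$ with the largest values of $\sum_tu_t^2z^m_{t,i}(J)^2$, breaking ties by index. A *move* adds a possibly empty subset of $D(J)$ to $J$. Let $\mathcal J(m,u,d)$ be the family of sets in $\mathcal R_{2k}$ reachable from $\{1\}$ in $\lceil\kappa^2\log(d/k)\rceil$ moves.

**Candidates.** Use the loading $\mu$, the weights $u_t=q^{-1/2}$, and
$$\delta=\max\left\{(k/\bar s)^{1/7},\ ((k+H)/q)^{1/3}\right\},\qquad d=\lceil k\delta^{-6}\rceil .$$
A candidate is a pair $\pi=(J,I)$ satisfying
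$$J\in\mathcal J(\mu,u,d),\qquad I\subset D(J),\qquad |I|\le k,\qquad \|z_I(J)\|^2\le C_1qk/d .$$
It represents the guess that $S\cap D(J)=I$. Let $m^\pi$ be $z(J)$ with the rows in $D(J)\setminus I$ set to zero, and put
$$\hat\psi_t^\pi=\langle w_t(J),y_t\rangle+\mathrm{Stab}(m^\pi)_t .$$

**Selection.** Let $\hat\sigma_t^2=\min_{R\in\mathcal R_k}\|y_t-A_t\hat\beta_t(R)\|^2/n$. Estimate the squared bias of $\pi$ by
$$\hat B^\pi=\|\hat\psi^\pi-\tilde\psi\|^2-\sum_t\hat\sigma_t^2\|w_t(J)-\gamma_t\|^2 .$$
Among the candidates with $\hat B^\pi\le C_2\sigma^2\delta q$, choose $\hat\pi=(\hat J,\hat I)$ to minimize $\sum_t\hat\sigma_t^2\|w_t(J)\|^2$. Return $\hat\tau=\hat\psi^{\hat\pi}/\sqrt n$. The constants $C_1,C_2$ are fixed in the proof. If any step is undefined, return zero.

### 4.1 Theoretical Analysis

**Theorem 1 (Oracle threshold).** Consider any sequence of problems with $K$ fixed and $\bar s/k\to\infty$.

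(a) If $q/(k+H)\to\infty$, then $\hat\tau$ matches the oracle. Moreover, let $\zeta_\alpha$ be the standard normal $1-\alpha/2$ quantile. The intervals
$$\hat\tau_t\pm\zeta_\alpha\hat\sigma_t\|w_t(\hat J)\|/\sqrt n$$
cover a fraction $1-\alpha+o_P(1)$ of the $\tau_t$. Their mean squared length is at most $1+o_P(1)$ times that of the oracle intervals $\hat\tau^{\rm or}_t\pm\zeta_\alpha\sigma_t\|w_t(S)\|/\sqrt n$.

(b) Suppose that $k\to\infty$, $p\ge k^3$ and $K\ge K_0$, where $K_0$ is an absolute constant. If $q/(k+H)$ does not tend to infinity, then no estimator matches the oracle.

**Theorem 2 (Minimax rate).** Suppose that $\bar s\ge C_0k$ for a large constant $C_0$. For every $\eta\in(0,1)$, with probability at least $1-\eta-C/p$,
$$\|\tilde\tau-\tau\|^2\le C\sigma^2(q/\eta+H)/n .$$
If also $p\ge k^3$ and $K\ge K_0$, then every estimator has squared error at least $c\sigma^2(q+H)/n$ with probability at least $1/50$, under some $P\in\mathcal P$.

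**Theorem 3 (Polynomial time).** Suppose that $\bar s/k\to\infty$ and $q/(k^2\log p)\to\infty$. Then the conclusions of Theorem 1(a) hold for least squares on the set chosen by the polynomial-time algorithm of Supplement D.

**Remark 1.** Take $s=p\ge n$, so that $H=k^2\log^2p/n$. The mean squared error per treatment has the parametric order $1/n$ exactly when $k\log p\lesssim\sqrt{nq}$. If $k\log^2p\lesssim n$, the oracle threshold is simply $q\gg k$.

**Remark 2.** These guarantees are averaged over treatments, and they must be. The lower bound in Section 5 places the whole error $H/n$ on a single treatment.

**Proof of Theorem 1(a) and of the upper bound in Theorem 2.** The steps are as follows.

0. Fix the design and record concentration bounds.
1. Show that the anchor is nearly unbiased.
2. Show that there are few candidates and that each is nearly linear in the noise.
3. Show that the selected candidate has small bias and at most the oracle's variance.

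**Step 0:** Rescale so that $\sigma=1$, and condition on a design satisfying Lemma 1. All weights, loadings and candidates are now deterministic.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a fixed symmetric matrix $M$, with probability at least $1-2e^{-x}$,
$$|\epsilon^\top M\epsilon-\mathbb E\epsilon^\top M\epsilon|\le C(\|M\|\sqrt x+\|M\|_{\rm op}x).$$
In particular, for fixed vectors with $\max_t\|v_t\|\le L$,
$$\Big|\sum_t\langle v_t,\epsilon_t\rangle^2-\sum_t\sigma_t^2\|v_t\|^2\Big|\le CL^2(\sqrt{qx}+x). \tag{2}$$

Let $P_{t,R}$ be the projection onto the span of $A_{t,R}$. Comparing the fit on $R$ with the fits on $R\cup S$ and $S$ gives
$$\|\epsilon_t\|^2-\max_{R\in\mathcal R_{2k}}\|P_{t,R}\epsilon_t\|^2\le n\hat\sigma_t^2\le\|\epsilon_t\|^2 .$$
By Hanson–Wright and a union bound, with probability at least $1-C/p$,
$$\max_t|\hat\sigma_t^2-\sigma_t^2|\le C\left(\sqrt{\log p/n}+k\log p/n\right)\le C\sqrt{k/\bar s}. \tag{3}$$

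**Step 1:** Define
$$\omega(m)=\max_{R\in\mathcal R_{2k}}\big\|(\langle w^m_t(R),\epsilon_t\rangle)_{t\le q}\big\| .$$

**Lemma 2 (Stability).** We have $\|\mathrm{Stab}(m)-(m_t^\top\beta_t)_t\|\le3\omega(m)$.

*Proof.* If $S\subset R\in\mathcal R_{2k}$, least squares on $R$ is unbiased, so $F(R)$ is within $\omega(m)$ of the target. The criterion defining $\hat R$ is therefore at most $2\omega(m)$ at $S$. Hence $\|F(\hat R\cup S)-F(\hat R)\|\le2\omega(m)$, and the triangle inequality finishes the proof. ∎

Since $\|w_t(U)\|^2\le\kappa^3$, comparison with $U=\{1\}$ gives $|U_t|\le1+d_0/2$. Adding any one covariate to $U_t$ is thus feasible, and it increases $\|w_t\|^2$ by at most $2\kappa^3/d_0$. By (1), every entry of $m^0$ has square at most $C/\bar s$. Consequently $\|w_t^{m^0}(R)\|^2\le Ck/\bar s$ for $R\in\mathcal R_{2k}$.

Apply (2) with $x=(2k+1)\log p$, take a union bound over $R$, and use Lemma 2. With probability at least $1-2/p$,
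$$\tilde\psi-\psi=W^0+r^0,\qquad W^0_t=\langle\gamma_t,\epsilon_t\rangle,\qquad \|r^0\|^2\le C(qk/\bar s+H). \tag{4}$$
Since $\mathbb E\|W^0\|^2\le Cq$, Markov's inequality proves the upper bound in Theorem 2.

**Step 2:** A union bound over adjustment sets would cost $k\log p$. The next two lemmas, proved in Supplements A and B, reduce this cost to $k+H$.

**Lemma 3 (Fingerprints).** We have $\log|\mathcal J(m,u,d)|\le Ck\log^2(ed/k)$. Every $R\in\mathcal R_{2k}$ contains some $J\in\mathcal J(m,u,d)$ with
$$\sum_tu_t^2\|w^m_t(R)-w^m_t(J)\|^2\le Ck/d .$$

**Lemma 4 (Noise of stable adjustment).** Let $m$ be bounded and let $0<\delta<1$. Suppose that $\|m_R\|^2\le C\delta^6q$ for all $R\in\mathcal R_{2k}$. Then with probability at least $1-Ce^{-x}$,
$$\omega(m)^2\le C(\delta^2q+k+H+x).$$

Under the hypotheses of Theorem 1(a), we have $\delta\to0$, $k+H\le\delta^3q$ and $\delta^2q\to\infty$. Eventually $2k\le d\le\delta\bar s+1\le d_0$. By Lemma 3, the logarithm of the number of candidates is at most
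$$Ck\log^2(ed/k)\le C\delta^2q .$$

Each $m^\pi$ is bounded. Every row of $z(J)$ outside $D(J)$ has squared norm at most $Cq/d$, because the $d$ largest rows have total squared norm at most $Cq$. Together with the constraint on $I$, this gives $\|m^\pi_R\|^2\le Cqk/d\le C\delta^6q$ for $R\in\mathcal R_{2k}$.

Write $W_t(J)=\langle w_t(J),\epsilon_t\rangle$. Apply Lemmas 2 and 4 with $x$ a large multiple of $\delta^2q$. With probability tending to one, every candidate satisfies
$$\hat\psi^\pi-\psi=W(J)-b^\pi+r^\pi,\qquad b_t^\pi=\sum_{i\in D(J)\setminus I}z_{t,i}(J)\beta_{t,i},\qquad \|r^\pi\|\le C\delta\sqrt q. \tag{5}$$
The bias $b^\pi$ may be large, but it does not depend on the noise.

**Step 3:** We first exhibit a good candidate. Let $J^*\subset S$ be the set given by Lemma 3, and let $I^*=S\cap D(J^*)$. By (1),
$$\|z_{I^*}(J^*)\|^2\le\kappa\sum_t\|w_t(S)-w_t(J^*)\|^2\le C_1qk/d,$$
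which fixes $C_1$. Thus $\pi^*=(J^*,I^*)$ is a candidate. It has $b^{\pi^*}=0$ and $V(J^*)\le V(S)$.

Next we control the bias estimates. By (2), subgaussian tails and a union bound, with probability tending to one every candidate satisfies
$$\Big|\|W(J)-W^0\|^2-\sum_t\sigma_t^2\|w_t(J)-\gamma_t\|^2\Big|\le C\delta q,\qquad |\langle b^\pi,W(J)-W^0\rangle|\le C\delta\sqrt q\,\|b^\pi\| .$$
In particular $\|W(J)-W^0\|\le C\sqrt q$. Also $\|r^0\|\le C\delta\sqrt q$ by (4). Expanding $\hat B^\pi$ using (3)–(5) gives
$$\big|\hat B^\pi-\|b^\pi\|^2\big|\le C\delta\big(q+\sqrt q\,\|b^\pi\|\big)\le\tfrac12\|b^\pi\|^2+C_2\delta q,$$
which fixes $C_2$.

So $\pi^*$ passes the bias test, and every candidate that passes has $\|b^\pi\|^2\le4C_2\delta q$. By (3), (5) and the selection rule,
$$\|\sqrt n(\hat\tau-\tau)-W(\hat J)\|^2=o_P(q),\qquad V(\hat J)\le V(S)+o_P(q). \tag{6}$$
The following lemma, proved in Supplement C, completes the proof.

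**Lemma 5.** Let $q\to\infty$ and $\bar s/k\to\infty$. Suppose that $\hat J$ belongs to a family $\mathcal K\subset\mathcal R_{Ck}$ that depends only on the design and has $\log|\mathcal K|=o(q)$. If (6) holds and $\sum_t(\hat\sigma_t-\sigma_t)^2=o_P(q)$, then all conclusions of Theorem 1(a) hold. ∎

### 4.2 Implication for ATE Estimation

For an error vector $e$ with mean $\bar e$, the squared ATE error averaged over ordered pairs of treatments is $2(\|e\|^2/q-\bar e^2)$. For the oracle, $\bar e^2=O_P(\sigma^2/(nq))$. Under Theorem 1(a) or Theorem 3, our average squared ATE error is therefore at most $1+o_P(1)$ times the oracle's.

**Remark 3 (Unknown mean).** The upper bounds condition on the design and use only $\mu_1=1$ and $\|\mu_R\|\le\kappa$. The pooled sample mean has both properties on the event of Lemma 1. The upper bounds therefore also hold for effects averaged over the observed units.

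## 5 Lower Bounds

We prove Theorem 1(b) and the lower bound in Theorem 2 using one Gaussian construction. Rescale so that $\sigma=2$. Write $X=(1,Z)$ and $k'=k-1$.

Fix $\ell\le q/2$ and $M\le p-1$. Draw a uniform $k'$-subset $I$ of $\{1,\dots,M\}$ and independent uniform signs $\xi_1,\dots,\xi_\ell$. Put $g=h\mathbf 1_I$. The mean shift $a$ is either *public*, meaning $a=a_0\mathbf 1_{\{1,\dots,M\}}$, or *hidden*, meaning $a=a_0\mathbf 1_I$ with $a_0=h$. With $E$ a standard normal vector independent of $Y$, generate the cohorts as follows.

- For $t\le\ell$: $Y\sim N(0,1)$ and $Z=a+\xi_tYg+E$.
- For $\ell<t\le2\ell$: $Y\sim N(0,1)$ and $Z=-a+E$.
- For $t>2\ell$ (the *idle* cohorts): $Y\sim N(\tau_t,1)$ and $Z=E$, with independent priors $\tau_t\sim N(0,1)$.

Then $\mu=(1,0,\dots,0)$. For $t\le\ell$,
$$\mathbb E[Y\mid Z,T=t]=\frac{\xi_tg^\top(Z-a)}{1+\|g\|^2},\qquad \tau_t=-\frac{\xi_tk'a_0h}{1+\|g\|^2},$$
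and the residual is independent Gaussian noise of variance $(1+\|g\|^2)^{-1}$. Drawing the potential outcomes from the cohorts' conditional laws given $X$ makes $X$ admissible.

Suppose that $\|g\|\le1$ and that $\|a_R\|\le\Delta$ for $|R|\le s$. For an $s$-sparse unit vector $v=(v_1,v')$, the variable $v^\top X$ is Gaussian in each cohort. Its mean is $v_1$ or $v_1\pm a^\top v'$, and its variance lies in $[\|v'\|^2,2\|v'\|^2]$. Its second moment is thus at least $(2+\Delta)^{-2}$. So these distributions belong to $\mathcal P$ once $K$ exceeds an absolute multiple of $2+\Delta$.

**Lemma 6.** Suppose that $\ell\ge1$, $n\ge200$, $\|g\|\le1$ and
$$k'^2\big(e^{7\ell nh^2}-1\big)/M\le\ell/16. \tag{7}$$
Then every estimator satisfies $\sum_{t\le\ell}(\hat\tau_t-\tau_t)^2\ge\ell(k'a_0h)^2/16$ with probability at least $1/50$.

*Proof.* Let $P_0$ be the law obtained by setting $g=0$, and also $a=0$ in the hidden case. The outcomes have the same law under both models. Condition on them, and assume that $\sum_{t\le\ell}\|y_t\|^2\le2\ell n$. By Chebyshev's inequality this fails with probability at most $2/n$.

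Given $\xi$ and $I$, the stacked columns of $Z$ are independent Gaussian vectors with identity covariance. Relative to $P_0$, the columns in $I$ are shifted by a common vector of squared length at most $7\ell nh^2$. Let $I'$ be an independent copy of $I$. The likelihood ratio, averaged over $I$, has second moment at most
$$\mathbb E\,e^{7\ell nh^2|I\cap I'|}\le\exp\{k'^2(e^{7\ell nh^2}-1)/M\}\le e^{\ell/16}.$$
The first inequality bounds the hypergeometric moment generating function by the binomial one.

Estimate $\xi_t$ by $-\mathrm{sign}(\hat\tau_t)$. Under $P_0$ the data are independent of $\xi$, so fewer than $\ell/4$ signs are wrong with probability at most $e^{-\ell/8}$. By Cauchy–Schwarz, this event has probability at most $e^{-\ell/32}+2/n\le49/50$ in our model. Each wrong sign costs at least $(k'a_0h/2)^2$. ∎

**The term $q$.** Given the data, the idle $\tau_t$ are independent Gaussians of variance $1/(n+1)$. The squared error of any estimator on $q'$ idle cohorts therefore stochastically dominates $\chi^2_{q'}/(n+1)$. Taking $\ell=0$ gives the lower bound $cq/n$.

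**The term $H$.** Take $\ell=1$, $M=p-1$ and $h^2=\log p/(28n)$. If $s\le n/\log p$, use the public shift with $a_0=s^{-1/2}$. Otherwise use the hidden shift. In both cases $\|g\|\le1$, we may take $\Delta=1$, and $a_0^2\ge1/(28\bar s)$.

The left side of (7) is at most $p^{11/12}/(p-1)$, which is small because $p\ge C_0k$. Lemma 6 gives $n(\hat\tau_1-\tau_1)^2\ge cH$ with probability at least $1/50$. This completes the proof of Theorem 2.

**Proof of Theorem 1(b).** Pass to a subsequence on which either $q=O(k)$, or $q=O(H)$ with $q\to\infty$. All losses below are multiplied by $n$.

Since $k\log p/n\to0$, the matrices $G_{t,SS}$ approach their expectations in operator norm, uniformly in $t$. Hence the oracle has variance at most $1+\|a_I\|^2+o_P(1)$ in the first $2\ell$ cohorts, and $1+o_P(1)$ in the idle ones. When $q\to\infty$, the $\chi^2$ bound and (2) show that no estimator gains more than $o_P(q)$ over the oracle on any fixed collection of idle cohorts.

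If $q=O(H)$, use the construction for $H$. On the first two cohorts the oracle loses $O_P(1)$, while any estimator loses a fixed multiple of $q$ with probability at least $1/50$. So no estimator matches the oracle.

If $q=O(k)$, fix an integer $\Delta$ with $\Delta^2/3584\ge701$. This determines $K_0$. Use the public shift with
$$M=\Delta^2k',\qquad a_0^2=\frac1{k'},\qquad nh^2=\frac{\Delta^2}{224k'},\qquad \ell=\min\left\{\lfloor q/2\rfloor,\ \lfloor32k'/\Delta^2\rfloor\right\}.$$
Then $\|a\|=\Delta$, $\|a_I\|=1$ and $\|g\|\to0$, and $\ell$ is at least a fixed multiple of $q$. Since $7\ell nh^2\le1$, the inequality $e^x-1\le2x$ on $[0,1]$ verifies (7).

By Lemma 6, any estimator loses at least $\ell\Delta^2/3584\ge701\ell$ on the first $\ell$ cohorts, with probability at least $1/50$. On the cohorts $t\le2\ell+1$, the oracle's conditional risk is at most $7\ell$ with probability tending to one. Its loss there exceeds $700\ell$ with probability at most $1/100+o(1)$.

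Along a further subsequence, either no cohorts remain, or $q\to\infty$ and the remaining cohorts offset only $o_P(q)$. Thus the excess loss is at least $\ell/2$ with probability at least $1/100-o(1)$. ∎

## 6 Conclusion

Matching the oracle does not require recovering $S$. It is possible uniformly exactly when $q\gg k+H$, and the minimax total squared error has order $(q+H)/n$. Our polynomial-time guarantee needs $q\gg k^2\log p$. We have not determined whether the sharp threshold can be reached in polynomial time.

# Supplementary Materials

Throughout, $\sigma=1$ and the design satisfies Lemma 1. For a family of vectors $v=(v_t)_t$, write $\|v\|_u^2=\sum_tu_t^2\|v_t\|^2$.

## A Proof of Lemma 3

Each move has at most $(ed/2k)^{2k}$ outcomes in $\mathcal R_{2k}$. Multiplying over the $\lceil\kappa^2\log(d/k)\rceil$ moves gives the bound on cardinality.

Given $R$, set $J_0=\{1\}$ and $J_{j+1}=J_j\cup(R\cap D(J_j))$. Let $E_j=\|w^m(R)-w^m(J_j)\|_u^2$, so that $E_0\le C$.

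Fix $j$, and abbreviate $z=z^m(J_j)$ and $D=D(J_j)$. Since $z$ is bounded, $\|z_D\|_u^2\le C$. Every row outside $D$ therefore has squared weighted norm at most $C/d$. Applying (1) twice gives
$$E_j\le\kappa\|z_{R\cap D}\|_u^2+Ck/d,\qquad E_j-E_{j+1}\ge\kappa^{-1}\|z_{R\cap D}\|_u^2 .$$
Hence $E_{j+1}\le(1-\kappa^{-2})E_j+Ck/d$. After $\lceil\kappa^2\log(d/k)\rceil$ moves, $E_j\le Ck/d$. ∎

## B Proof of Lemma 4

**One direction.** Fix $u$ with $\|u\|\le1$. The process
$$Z_u(R)=\sum_tu_t\langle w_t^m(R),\epsilon_t\rangle,\qquad R\in\mathcal R_{2k},$$
has subgaussian increments for the pseudometric $\|w^m(R)-w^m(R')\|_u$. Put $\rho(u)=\max_R\|w^m(R)\|_u\le C$.

Let $N(\eta)$ be the covering number in this pseudometric, and let $\eta_0=C\sqrt{k/d_0}$. For $\eta_0\le\eta\le C$, Lemma 3 with $d$ of order $k/\eta^2$ gives $\log N(\eta)\le Ck\log^2(C'/\eta)$. For smaller $\eta$, use $\log N(\eta)\le2k\log p$. Thus
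$$\int_0^\infty\sqrt{\log N(\eta)}\,d\eta\le C\sqrt k+\eta_0\sqrt{2k\log p}\le C\sqrt{k+H}.$$
By the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), with probability at least $1-Ce^{-x'}$,
$$\max_R|Z_u(R)|\le C\big(\sqrt{k+H}+\rho(u)\sqrt{x'}\big). \tag{8}$$

**All directions.** We have $\omega(m)=\sup_{\|u\|\le1}\max_R|Z_u(R)|$. Separate the entries of $u$ whose magnitude exceeds $\delta^{-2}q^{-1/2}$. This writes $u$ as the sum of a vector in
$$\mathcal U_1=\{u:\|u\|\le1,\ \|u\|_\infty\le\delta^{-2}q^{-1/2}\}$$
and a vector in
$$\mathcal U_2=\{u:\|u\|\le1,\ \|u\|_0\le\delta^4q\}.$$

The set $\mathcal U_1$ is a symmetric convex body. It has a $\frac12$-net of size at most $5^q$ in its own norm. The supremum of the seminorm $u\mapsto\max_R|Z_u(R)|$ over $\mathcal U_1$ is at most twice its maximum over this net. For $u\in\mathcal U_1$,
$$\rho(u)^2\le\delta^{-4}q^{-1}\kappa\max_R\|m_R\|^2\le C\delta^2 .$$
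Apply (8) over the net with $x'=x+q\log5$.

For $\mathcal U_2$, take a Euclidean $\frac12$-net on each support. The union of these nets has log-cardinality at most $\delta^4q\log(5e/\delta^4)\le C\delta^2q$. Apply (8) over it with $\rho(u)\le C$ and $x'=x+C\delta^2q$.

Both suprema are at most $C(\sqrt{k+H}+\delta\sqrt q+\sqrt x)$, as required. ∎

## C Proof of Lemma 5

By (2) and a union bound, $\|W(J)\|^2=V(J)+o_P(q)$ uniformly over $J\in\mathcal K\cup\{S\}$. All these variances have order $q$. So (6) gives
$$n\|\hat\tau-\tau\|^2\le\|W(S)\|^2+o_P(q).$$
Since $\|W(S)\|^2=n\|\hat\tau^{\rm or}-\tau\|^2$, the estimator matches the oracle. The claim about length follows from $\sum_t\hat\sigma_t^2\|w_t(\hat J)\|^2=V(\hat J)+o_P(q)$.

For coverage, fix $J\in\mathcal K$. We have $\|w_t(J)\|\ge1$, and Lemma 1 gives $\|w_t(J)\|_\infty\le C\sqrt{k\log(np)/n}$. The latter tends to zero, since $k\log n\le k\log(n/k)+k\log p=o(n)$.

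By the Berry–Esseen theorem, the variables $W_t(J)/(\sigma_t\|w_t(J)\|)$ are asymptotically standard normal, uniformly in $t$ and $J$. They are independent across $t$. Apply Hoeffding's inequality and a union bound over $\mathcal K$. For each fixed $\zeta$, the fraction of these variables lying in $[-\zeta,\zeta]$ converges to the normal probability of that interval, uniformly over $\mathcal K$.

Finally, fix $\eta>0$. In all but $o_P(q)$ cohorts, both $|\hat\sigma_t-\sigma_t|$ and $|\sqrt n(\hat\tau_t-\tau_t)-W_t(\hat J)|$ are at most $\eta$. Use the previous paragraph with $\zeta=\zeta_\alpha\pm C_\alpha\eta$, and let $\eta\to0$. ∎

## D Algorithm and Proof for Theorem 3

Stack the cohorts, writing $y$, $\epsilon$, $f=y-\epsilon$ and $w(R)$ for the stacked vectors. Let $P_R$ be the block diagonal projection with blocks $P_{t,R}$. Put
$$k_1=(\lceil16\kappa^6\rceil+1)k,\qquad \Gamma=k\sqrt{q\log p}=o(q),\qquad \Lambda=\sqrt{q/\Gamma}\to\infty .$$

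**Algorithm.** The intercept is always included and never deleted.

1. Start with any set of size $k_1$. Add the covariate that most reduces $\|P_R^\perp y\|^2$, and then delete the one that least increases it. Repeat this swap $\lceil Ck\log(nq+\|y\|^2)\rceil$ times, and call the result $\hat S$.
2. Set $\hat\sigma_t^2=\|P_{t,\hat S}^\perp y_t\|^2/(n-k_1)$ and $\hat v=\sum_t\hat\sigma_t^2$. For $j\in\hat S\setminus\{1\}$, set $e_j=(\|(P_{\hat S}-P_{\hat S\setminus j})y\|^2-\hat v)_+$.
3. Starting from $R=\hat S$, repeatedly delete any $j$ with $\|w(R)\|^2-\|w(R\setminus j)\|^2>\Lambda e_j$. Call the final set $\hat J$, and return least squares on $\hat J$.

**Preliminaries.** Let $B(R)=\|P_R^\perp f\|^2$ and $v=\sum_t\sigma_t^2$. All sets below have size $O(k)$. The eigenvalue bounds give
$$B(R\cap S)\le\kappa\|\beta_{S\setminus R}\|^2\le\kappa^2B(R). \tag{9}$$
For $R\subset U$, define
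$$M^+_{R,U}=\sum_{j\in U\setminus R}(P_{R\cup j}-P_R),\qquad M^-_{R,U}=\sum_{j\in U\setminus R}(P_U-P_{U\setminus j}).$$
In cohort $t$, the summands project onto unit vectors that form a basis for the range of $P_{t,U}-P_{t,R}$. For $M^+$, their Gram matrix is a Schur complement of $G_{t,UU}$, rescaled to unit diagonal. For $M^-$, it is a similarly rescaled principal submatrix of $G_{t,UU}^{-1}$. Therefore
$$\kappa^{-2}(P_U-P_R)\preceq M^\pm_{R,U}\preceq\kappa^2(P_U-P_R). \tag{10}$$

Put $\Phi(R)=\|P_R^\perp y\|^2-\|\epsilon\|^2+v|R|$. Apply Hanson–Wright to the quadratic noise terms and subgaussian tails to the cross terms, with $x=Ck\log p$. With probability tending to one, for all such $R,U$ and $M=M^\pm_{R,U}$,
$$\big|y^\top My-v|U\setminus R|-f^\top Mf\big|\le\tfrac12f^\top Mf+C\Gamma,\qquad |\Phi(R)-B(R)|\le\tfrac12B(R)+C\Gamma. \tag{11}$$

**Swaps.** Suppose that $|R|=k_1$ and $B(R)\ge C'\Gamma$, where $C'$ is large. Apply (10) and (11) to $M^+_{R,R\cup S}$. They show that the best addition reduces the residual sum of squares by at least $v+B(R)/(4\kappa^2k)$.

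Let $U$ be the enlarged set. By (9) and (10), $f^\top M^-_{U\cap S,U}f\le\kappa^4B(R)$. Averaging (11) over $j\in U\setminus S$, some deletion costs at most
$$v+\frac{2\kappa^4B(R)}{k_1-k}\le v+\frac{B(R)}{8\kappa^2k}.$$
The swap thus reduces $\Phi$ by at least $B(R)/(8\kappa^2k)\ge\Phi(R)/(16\kappa^2k)$.

No swap increases $\Phi$, since the added covariate can itself be deleted. Initially $\Phi\le C(nq+\|y\|^2)$ with probability tending to one. The prescribed number of swaps therefore gives $\Phi(\hat S)\le C\Gamma$, and so $B(\hat S)\le C\Gamma$.

**Variance estimates.** With probability tending to one, $|\|\epsilon\|^2-nv|\le C\sqrt{nq\log p}$. Together with $|\Phi(\hat S)|\le C\Gamma$, this gives $|\hat v-v|\le C\Gamma/k$. So $\hat v$ may replace $v$ in the first bound of (11). Also
$$\|P_{\hat S}^\perp y-\epsilon\|^2=B(\hat S)+\|P_{\hat S}\epsilon\|^2=O_P(qk),$$
which implies $\sum_t(\hat\sigma_t-\sigma_t)^2=o_P(q)$.

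**Bias after pruning.** The deleted covariates satisfy $\sum_je_j\le\|w(\hat S)\|^2/\Lambda\le Cq/\Lambda$. Applying (10) and (11) to $M^-_{\hat J,\hat S}$ gives
$$B(\hat J)=B(\hat S)+\|(P_{\hat S}-P_{\hat J})f\|^2\le C(\Gamma+q/\Lambda)=o(q).$$
The normalized bias in cohort $t$ is $-\langle w_t(\hat J\cup S),P_{t,\hat J}^\perp f_t\rangle$. Its squares sum to at most $CB(\hat J)$, which proves the first part of (6).

**Variance after pruning.** Apply (9)–(11) to the set of $j\in\hat S\setminus S$ with $e_j>0$. This gives $\sum_{j\in\hat S\setminus S}e_j\le C\Gamma$. By (10) and the stopping rule,
$$\|w(\hat J)\|^2-\|w(\hat J\cap S)\|^2\le\kappa^2\sum_{j\in\hat J\setminus S}\big(\|w(\hat J)\|^2-\|w(\hat J\setminus j)\|^2\big)\le C\Lambda\Gamma=o(q).$$
Each cohort contributes a nonnegative amount to the left side. Hence $V(\hat J)\le V(\hat J\cap S)+o(q)\le V(S)+o(q)$, which is the second part of (6).

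Lemma 5 now applies with $\mathcal K=\mathcal R_{k_1}$, since $k_1\log p=o(q)$. ∎
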